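# Accelerated Network Flow Control under Bounded Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The gradient method for network flow control tolerates outdated information, but its convergence time grows linearly with the dual condition number $\kappa$. We give a time-invariant method with convergence time $O(\tau\sqrt\kappa\log(2\tau\kappa))$ when every price and rate is delayed by an unknown, time-varying amount of at most $\tau$ steps. The result is global and includes the price projection. It holds for strongly concave utilities, under smoothness and rank conditions that make the dual strongly convex. Nodes need bounds on the problem constants and timers of nearly equal speed, but no time stamps or common step counter. The result follows from a general theorem on monotone problems with delays. For linear time-invariant protocols that use one law at all links and one at all sources, we prove that the logarithm is necessary, that no fixed amount of memory attains the exponent $1/2$, and that heavy-ball pricing gives no acceleration.**

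## I. Introduction

Price-based flow control [2], [3] is a standard example of networked optimization. Each link adjusts a price to the load that it carries, and each source adjusts its rate to the total price along its route. This is a gradient method for the dual problem, so its convergence time is proportional to the dual condition number $\kappa$. Ghadimi, Johansson and Shames [1] added momentum to the price update, aiming for $\sqrt\kappa$ without narrowing the range of situations in which the method works. Their analysis is local and leaves out the projection. Globally convergent accelerated methods have since been developed for synchronous networks [4], [5].

These methods do not address an essential property of the original algorithm: it converges when prices and rates arrive with different, time-varying delays [3]. The theory of such asynchronous iterations is well developed, but gives non-accelerated rates [6], [7]. The accelerated method in [8] needs randomly chosen blocks and sufficiently short delays. Recently, Gürbüzbalaban et al. [9] showed that any fixed gradient delay destroys the acceleration of the heavy-ball and Nesterov methods. They restored it for a single known delay, and left heterogeneous and time-varying delays open.

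Delays can also be removed by synchronization [10]. If all nodes share a step counter, they can hold their values until every message has arrived. In flow control, however, a link sees only a sum of rates and a source only a sum of prices. Neither knows the age of the terms.

This paper shows that acceleration is possible without that knowledge. When the error is $O(\rho^k)$, we call $1/(1-\rho)$ the *convergence time*. Our results are the following.

- Strongly monotone problems with delays of at most $\tau$ steps can be solved in a time that is linear, up to a logarithm, in $\tau$ times the condition number (Theorem 1). Small clock drift is tolerated (Proposition 1).
- For flow control, under curvature and rank conditions, the convergence time is $O(\tau\sqrt\kappa\log(2\tau\kappa))$ (Theorem 2). To our knowledge, no accelerated rate was known for arbitrary bounded delays without time stamps or a common counter.
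- For $\tau\ge2$ and large $\kappa$, every linear time-invariant protocol with identical link laws and identical source laws needs time $\Omega(\tau\sqrt\kappa\log\kappa)$. A bounded amount of memory costs a power of $\kappa$ (Theorem 3). Without delays, one extra state is enough [11].

In our method, each node takes its step from a mixture of running averages of its own iterates. With a single average, this is the form of Malitsky's golden ratio algorithm [12]. Obtaining $\sqrt\kappa$ from a primal-dual formulation is standard [13], and our slowest average acts like the restarts in [14]. Buffers on several time scales appear in [15], and a spread of relaxation times is a classical model of frequency-independent damping [16]. The proof uses symmetric Zames–Falb multipliers [17], [18], exponential weights [19], and a small-gain treatment of delays as in [20].

Section II describes the model and Section III analyzes the method. Clock drift is treated in Section IV, flow control in Section V, and lower bounds in Section VI. Section VII concludes.

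## II. Preliminaries

### A. Flow Control with Delays

Consider the problem
$$\text{maximize }\ \sum_s u_s(x_s)\qquad\text{subject to }\ Rx\le c,\tag{1}$$
where $R\ge0$ is the routing matrix. The utilities are proper, concave and upper semicontinuous. Rate bounds are included by letting $u_s=-\infty$ outside an interval.

Let $p_l$ be the price of link $l$. At step $k$, source $s$ and link $l$ observe
$$\tilde q_s(k)=\sum_lR_{ls}\,p_l(k-d_{ls}(k)),\qquad \tilde y_l(k)=\sum_sR_{ls}\,x_s(k-d'_{ls}(k)).\tag{2}$$
The delays are arbitrary integers in $[0,\tau]$, except that no node uses a value before it has been computed. As in [3], each delayed value may be replaced by a convex combination of such values.

Every node takes one step per tick of its timer, and reuses its last observation if no new one has arrived. The bound $\tau\ge1$ includes this waiting time.

### B. Monotone Problems with Delays

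More generally, we seek $z^\star\in\mathbb R^N$ with
$$0\in T(z^\star),\qquad T=A+F.$$
Node $i$ owns the block $z_i$. The operator $A(z)=(A_i(z_i))_i$ is maximal monotone and local. The coupling $F:\mathbb R^N\to\mathbb R^N$ is monotone and continuous, so $T$ is maximal monotone. At step $k$, node $i$ has only an outdated value $\tilde F_i(k)$ of $F_i$.

*Assumption 1:* For some $\ell>0$ and all $k\ge1$,
$$\|\tilde F(k)-F(z(k))\|\le\ell\sum_{n=0}^{\tau-1}\|z(k-n)-z(k-n-1)\|.$$

Suppose that $\|F_i(z)-F_i(z')\|\le\sum_j\Lambda_{ij}\|z_j-z_j'\|$, and that each argument of each $F_i$ is delayed by at most $\tau$. Then the triangle inequality gives Assumption 1 with $\ell=\|\Lambda\|$.

*Assumption 2:* There are a solution $z^\star$, a number $0<\mu\le\ell$ and a matrix $B$ with $\|B\|\le1/\mu$ such that
$$\mu\|z-z^\star-Ba\|^2\le\langle a,z-z^\star\rangle\qquad\text{whenever }a\in T(z).$$

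For $\mu$-strongly monotone $T$, this holds with $B=0$. The matrix $B$ lets us treat (1), whose primal-dual operator is not strongly monotone. The algorithm does not use $B$.

## III. Multi-scale Averaging

### A. The Method

Fix an integer $b\ge1$. The choice $b=1$ suffices except in Section IV. Put
$$\alpha=\frac{2^{-b}}{100\,\ell\tau},$$
and let $m$ be the least positive integer such that
$$36\,m\,2^{-m}\le\alpha\mu.\tag{3}$$
Then $m>b$. Write $\eta=2^{-m}$, and $\delta_j=2^{-j}$ for $j=b,\dots,m$. Define
$$\omega_j=\delta_j\ \ (j<m),\qquad \omega_m=(m+1)\eta,\qquad \Omega=\sum_j\omega_j,\qquad\gamma=\alpha/\Omega.$$
The method keeps running averages $\bar z_b,\dots,\bar z_m$ and iterates
$$\begin{aligned}z(k)&=(I+\gamma A)^{-1}\Big(\sum_j\frac{\omega_j}{\Omega}\,\bar z_j(k-1)-\gamma\tilde F(k)\Big),\\ \bar z_j(k)&=(1-\delta_j)\,\bar z_j(k-1)+\delta_j\,z(k).\end{aligned}\tag{4}$$
Each node computes its own block, and no coefficient depends on $k$.

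The initial state is arbitrary. Let $D$ be the largest distance from $z^\star$ among the vectors $\bar z_j(0)$ and $z(k)$, $-\tau<k\le0$.

*Theorem 1:* Under Assumptions 1 and 2, the iterates (4) satisfy
$$\|z(k)-z^\star\|\le\frac{80\sqrt\tau}{\eta}\,\rho^kD,\qquad\rho=\sqrt{1-\eta/24}.$$
For fixed $b$ and $Q=\tau\ell/\mu$, we have $m=O(\log 2Q)$, and both $1/\eta$ and the convergence time are $O(Q\log2Q)$.

The design has a simple motivation. A delay perturbs an oscillation by an amount proportional to its frequency. The $j$th average damps frequencies near $2^{-j}$ with strength $2^{-j}$, so together the averages outweigh the perturbation at every scale down to $\eta$. They slow the iteration by a factor of only $O(m)$.

### B. Convergence Analysis

Translate so that $z^\star=0$, and put $\zeta_j(k)=z(k)-\bar z_j(k-1)$. The first line of (4) becomes
$$\sum_j\omega_j\zeta_j(k)+\alpha a(k)=g(k),\qquad a(k)\in T(z(k)),\tag{5}$$
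with $g(k)=\alpha(F(z(k))-\tilde F(k))$. We first regard $g$ as an arbitrary input. Since $T$ is maximal monotone, every input determines a unique trajectory.

For a sequence $v(k)$, $k\ge1$, and a weight $\lambda>0$, write
$$\hat v(\theta)=\sum_{k\ge1}\lambda^{-k}e^{-ik\theta}v(k),\qquad\|v\|_\lambda^2=\sum_{k\ge1}\lambda^{-2k}\|v(k)\|^2=\int\|\hat v\|^2.$$
Integrals are taken with respect to $d\theta/2\pi$. In this section, $s=\lambda e^{i\theta}-1$.

*Lemma 1:* Let $a(k)\in T(z(k))$ and $\|z\|_\lambda,\|a\|_\lambda<\infty$. Then, for every $\delta>0$,
$$\int\frac{|s|^2}{|s|^2+\delta^2}\operatorname{Re}\langle\hat a,\hat z\rangle\ge0.$$

*Proof:* Set $z(k)=a(k)=0$ for $k\le0$. These pairs also lie on the graph of $T$. For $0<t<\min\{\lambda,1/\lambda\}$, monotonicity gives
$$\tfrac12\sum_{k,n\in\mathbb Z}t^{|k-n|}\lambda^{-k-n}\langle a(k)-a(n),z(k)-z(n)\rangle\ge0.$$
The expanded sums converge absolutely. By Parseval's identity, the left side is the integral of $\operatorname{Re}\langle\hat a,\hat z\rangle$ against
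$$\sum_{n\in\mathbb Z}t^{|n|}(\lambda^n-e^{in\theta})=\frac{1-t^2}{\Delta}-\frac{1-t^2}{\Delta+t|s|^2/\lambda}=\frac{1-t^2}{\Delta}\cdot\frac{|s|^2}{|s|^2+\lambda\Delta/t},$$
where $\Delta=(1-t\lambda)(1-t/\lambda)$. As $t$ varies, $\lambda\Delta/t$ takes every positive value. ■

Define
$$H_j=\frac{\delta_js}{s+\delta_j},\qquad G=\sum_jH_j+mH_m,\qquad\Pi=\eta+\sum_j\frac{\delta_j|s|^2}{|s|^2+\delta_j^2}.$$
Here $H_j$ is the transfer function from $z$ to $\delta_j\zeta_j$, and $G$ is the one from $z$ to $\sum_j\omega_j\zeta_j$.

*Lemma 2:* Let $|1-\lambda^2|\le\eta/24$. Then:

1. $|H_j|\le\sqrt2\min\{|s|,\delta_j\}$ and $\Pi\ge\frac14\min\{|s|,\delta_b\}$.
2. If $|s|\ge\eta$, then $\operatorname{Re}G\ge\Pi/4$.
3. If $|s|<\eta$, then $|G|\le3m\eta$ and $\Pi\le3\eta$.

*Proof:* Put $r=1-\lambda^2$, so that $2\operatorname{Re}s=-r-|s|^2$. For $\delta=\delta_j\le1/2$,
$$|s+\delta|^2=(1-\delta)|s|^2+\delta^2-\delta r$$
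lies between $\frac12$ and $\frac{25}{24}$ times $|s|^2+\delta^2$. This gives the bound on $|H_j|$, and also
$$\operatorname{Re}H_j=\delta\,\frac{(1-\delta/2)|s|^2-\delta r/2}{|s+\delta|^2}\ge\frac23\cdot\frac{\delta|s|^2}{|s|^2+\delta^2}-\frac\eta{24}.$$

The function $G$ is a sum of at most $2m$ such terms. If $|s|\ge\eta$, it follows that
$$\operatorname{Re}G\ge\tfrac23(\Pi-\eta)+\tfrac13m\eta-\tfrac1{12}m\eta\ge\Pi/4.$$
In this case the largest $\delta_j\le|s|$ contributes at least $\delta_j/2$ to $\Pi$, which gives the lower bound on $\Pi$.

If $|s|<\eta$, that lower bound follows from $\Pi\ge\eta$. Moreover, $|G|\le2\sqrt2\,m\eta$ and $\Pi\le\eta+\eta^2\sum_j2^j\le3\eta$. ■

The next lemma is the main step. Its gain is independent of the conditioning.

*Lemma 3:* Let Assumption 2 hold, and let $g$ have finite support. For $\lambda=\rho$, the trajectory of (5) satisfies $\|z\|_\rho<\infty$ and
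$$S:=\Big(\int\Pi^2\|\hat z\|^2\Big)^{1/2}\le5\|g\|_\rho+35\max_j\|\bar z_j(0)\|.\tag{6}$$

*Proof:* We first prove the estimate for any $\lambda$ with $|1-\lambda^2|\le\eta/24$, assuming that $\|z\|_\lambda<\infty$. For such $\lambda$ we have $(1-\delta_j)/\lambda\le1-\delta_j/2$. Hence the averaging filters are bounded in the weighted norm, and (5) gives $\|a\|_\lambda<\infty$ and
$$G\hat z+\alpha\hat a=\hat w,\qquad w(k)=g(k)+\sum_j\omega_j(1-\delta_j)^{k-1}\bar z_j(0).\tag{7}$$
The sequence $(1-\delta_j)^{k-1}$ has weighted norm at most $2\delta_j^{-1/2}$, and $2\sum_j\omega_j\delta_j^{-1/2}\le7$. Thus
$$W:=\|w\|_\lambda\le\|g\|_\lambda+7\max_j\|\bar z_j(0)\|.$$

Put
$$P=\alpha\sum_k\lambda^{-2k}\langle a(k),z(k)\rangle\ge0,\qquad Z^2=\int_{|s|<\eta}\|\hat z\|^2.$$
Take the inner product of (7) with $\Pi\hat z$ and integrate. By Lemma 1, the term containing $\hat a$ is at least $\eta P$. By Lemma 2, $\Pi\operatorname{Re}G$ is at least $\Pi^2/4$ where $|s|\ge\eta$, and at least $\Pi^2/4-12m\eta^2$ elsewhere. Therefore
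$$\tfrac14S^2+\eta P\le SW+12m\eta^2Z^2.\tag{8}$$

Let $\nu=\alpha\mu$. Assumption 2 gives $\|z-Ba\|_\lambda^2\le P/\nu$. Substituting $\hat a$ from (7) on the set $|s|<\eta$, we obtain
$$Z\le(W+3m\eta Z)/\nu+\sqrt{P/\nu}.$$
By (3), $3m\eta/\nu\le1/12$. Hence $Z^2\le3(W^2/\nu^2+P/\nu)$, and another use of (3) gives
$$12m\eta^2Z^2\le W^2/36+\eta P.$$
Now (8) reduces to $S^2/4\le SW+W^2/36$, which implies $S\le5W$.

It remains to show that $\|z\|_\rho<\infty$. Put $X(k)=\max_j\|\bar z_j(k)\|$. Once the input has ended, $z(k)$ is the image of a convex combination of the averages under the nonexpansive map $(I+\gamma T)^{-1}$, which fixes $0$. So $\|z(k)\|\le X(k-1)$, the sequence $X$ is eventually nonincreasing, and
$$\lambda_0:=\limsup_k X(k)^{1/k}\le1.$$

Suppose that $\lambda_0\ge\rho$, and take $\lambda$ slightly larger than $\lambda_0$. The estimate just proved applies to the trajectory restarted at any sufficiently late time $n$. Since $\Pi\ge\eta$ and the filters are bounded, it gives
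$$\sum_{k\ge n}\lambda^{-2k}X(k)^2\le C\lambda^{-2n}X(n)^2,$$
where $C>1$ is independent of $n$ and $\lambda$. These tail sums therefore shrink by a factor $1-1/C$ at each step, so $\lambda_0\le\lambda\sqrt{1-1/C}$. Letting $\lambda\downarrow\lambda_0$ gives a contradiction. Hence $\lambda_0<\rho$. ■

*Proof of Theorem 1:* Fix $K$. Keep the actual input $g(k)$ for $k\le K$ and set it to zero afterwards. This does not change the trajectory up to time $K$. Let $S$ be as in Lemma 3.

If $z$ is extended by zero to $k\le0$, its increments have transform $s\hat z/(\rho e^{i\theta})$. Since $|s|\le2$, Lemma 2 gives $|s|\le2^{b+3}\Pi$. The actual initial history changes at most $\tau$ of the relevant increments, each by at most $2D$. Assumption 1 therefore yields
$$\|g\|_\rho\le\alpha\ell\tau\rho^{-\tau}\big(2^{b+3}S+2\sqrt\tau D\big)\le S/10+\sqrt\tau D.\tag{9}$$
Here we used $\rho^{-\tau}\le5/4$, which follows from (3) and $\mu\le\ell$.

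Combining (6) and (9) gives $S\le80\sqrt\tau D$. The error bound follows from $\eta\rho^{-K}\|z(K)\|\le S$.

Finally, the minimality of $m$ gives $2^m<72m/(\alpha\mu)$. Since $1/(\alpha\mu)=100\cdot2^bQ$, the remaining claims follow. ■

Regularization extends the result to merely monotone problems.

*Corollary 1:* Let $T$ have a zero $z^\star$, and let $0<\varepsilon\le1$. Initialize all variables at $z_0$, and run (4) with $b=1$, $\mu=\varepsilon\ell$ and $A(z)$ replaced by $A(z)+\mu(z-z_0)$. Under Assumption 1,
$$\operatorname{dist}(0,T(z(k)))\le2\varepsilon\ell\|z_0-z^\star\|$$
after $O(\tau\varepsilon^{-1}\log^2(2\tau/\varepsilon))$ steps.

*Proof:* The modified operator is $\mu$-strongly monotone. Its zero is $z_\mu=(I+T/\mu)^{-1}z_0$, and firm nonexpansiveness gives $\|z_\mu-z_0\|\le\|z^\star-z_0\|$. By Theorem 1 and (5), both $z(k)-z_\mu$ and $a(k)/\ell$ have norm at most $\rho^k\|z_0-z^\star\|$ times a polynomial in $\tau/\varepsilon$. The claim follows because $a(k)-\mu(z(k)-z_0)\in T(z(k))$. ■

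## IV. Robustness Analysis

Assumptions 1 and 2 remain valid when $\ell$ and $\tau$ are increased or $\mu$ is decreased. Conservative estimates thus preserve convergence, at the rate given by the estimated $Q$.

The timers may also run at slightly different speeds, so that the step counts of two nodes drift arbitrarily far apart. We measure time by a clock at least as fast as all the timers. A slower node then occasionally *skips* a step, leaving all its variables unchanged.

*Proposition 1:* There are absolute constants $b$ and $c_0>0$ with the following property. Suppose that each node skips at most $1+\epsilon n$ of any $n$ consecutive steps, where $\epsilon\le c_0/m^2$. Let Assumptions 1 and 2 hold, with $\tilde F_i(k)$ denoting the observation used in the last step that node $i$ executed. Then $z(k)-z^\star=O(\rho^k)$.

No two consecutive steps are skipped, so in (2) this convention adds at most one to the delay bound.

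*Proof:* Shift time so that every node has executed a step by time $0$. From then on, define $\bar z_j$ and $\zeta_j$ from the actual sequence $z$ as if no step were skipped. Let $\zeta_j'(k)$ collect the deviations that the nodes actually used in their last executed steps, and set $\zeta_j(0)=\zeta'_j(0)$.

Let $E(k)$ be the projection onto the blocks that skip step $k$. Then
$$\begin{aligned}\zeta_j(k)&=(1-\delta_j)\zeta_j(k-1)+z(k)-z(k-1),\\ \zeta'_j(k)&=(1-\delta_j)\zeta'_j(k-1)+z(k)-z(k-1)+\delta_jE(k)\zeta'_j(k).\end{aligned}$$
Thus (5) holds with the additional input $-\sum_j\omega_j(\zeta_j'-\zeta_j)$.

In weighted coordinates, each block of the map from $\zeta'_j$ to $\zeta'_j-\zeta_j$ has kernel at most $\delta_j(1-\delta_j/2)^{k-n}$, supported on the skipped steps $n\le k$. Its column sums are at most $2$. Summation by parts bounds its row sums by $\delta_j+2\epsilon$. By Schur's test, its norm is at most $t_j=\sqrt{2\delta_j+4\epsilon}$.

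For large $b$ and small $c_0$ we have $t_j\le1/2$. On every horizon $[1,K]$, it follows that
$$\|\zeta'_j-\zeta_j\|_\rho\le2t_j\|\zeta_j\|_\rho.$$

Truncate the total input at $K$, as before. Lemma 2 gives $|H_j|\le6\Pi$, so $\delta_j\|\zeta_j\|_\rho\le6S+O(D)$. Up to a term independent of $K$, the additional input therefore has norm at most
$$12\Big(\sum_jt_j+mt_m\Big)S=O\big(2^{-b/2}+m2^{-m/2}+m\sqrt\epsilon\big)\,S.$$
Since $m>b$, this is at most $S/20$ for suitable absolute $b$ and $c_0$. Then (6) and (9) bound $S$ independently of $K$. ■

## V. Accelerated Network Flow Control

Let $\bar x_s$ and $\bar p_l$ denote the mixtures of running averages in (4), formed by each source and link from its own past values. For parameters $\chi>0$ and $\varepsilon\ge0$, the updates are
$$\begin{aligned}x_s(k)&=\arg\max_x\Big\{u_s(x)-\tilde q_s(k)\,x-\frac{\chi}{2\gamma}(x-\bar x_s)^2\Big\},\\ p_l(k)&=\frac{[\,\bar p_l+\gamma\chi(\tilde y_l(k)-c_l)\,]_+}{1+\gamma\chi\varepsilon}.\end{aligned}\tag{10}$$
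The only signals exchanged are the prices and rates of the original algorithm.

*Theorem 2:* Let every $u_s$ be $L$-strongly concave, and consider either of the following cases.

**(a)** For a set $\mathcal S$ of sources, $u_s'$ exists and is $U$-Lipschitz on $\mathbb R$. The corresponding columns $R_{\mathcal S}$ satisfy $R_{\mathcal S}R_{\mathcal S}^T\succeq\sigma^2I$ with $\sigma>0$. Set
$$\varepsilon=0,\qquad\chi=\frac{\sqrt{LU}}\sigma,\qquad\kappa=\frac{U\|R\|^2}{L\sigma^2}.$$

**(b)** No smoothness or rank condition is imposed, and $0<\varepsilon\le\|R\|^2/L$. Set
$$\chi=\sqrt{L/\varepsilon},\qquad\kappa=\frac{\|R\|^2}{L\varepsilon}.$$

Choose the parameters of Section III with $b=1$, $\ell=\|R\|$ and $\mu=\ell/(2\sqrt\kappa)$. From every initial state and for all delays in (2), the iteration (10) converges linearly, with convergence time
$$O\big(\tau\sqrt\kappa\,\log(2\tau\kappa)\big).$$
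In case (a), the limit consists of the optimal rates and prices. In case (b), if (1) has a Lagrange multiplier $p^\star$, the limiting rates $x^\varepsilon$ have at least the optimal utility and satisfy $\|[Rx^\varepsilon-c]_+\|\le2\varepsilon\|p^\star\|$.

*Proof:* Put $z=(z_x,z_p)=(\sqrt\chi\,x,\ p/\sqrt\chi)$, and define
$$A(z)=\Big(\frac{\partial(-u)(x)}{\sqrt\chi},\ \sqrt\chi\,\big(N_+(p)+\varepsilon p+c\big)\Big),\qquad F(z)=(R^Tz_p,\,-Rz_x).$$
Here $u=\sum_su_s$, and $N_+$ is the normal cone of the nonnegative orthant. With these choices, (4) is exactly (10).

The map $F$ is skew, hence monotone. Since $R\ge0$, Assumption 1 holds with $\ell=\|R\|$. In both cases, the dual function plus $\varepsilon\|p\|^2/2$ is differentiable and strongly convex. Its minimizer over $p\ge0$ gives a zero $z^\star$ of $T$.

In case (a), let $a=(a_x,a_p)\in T(z)$ and write
$$a_x=v+R^T(z_p-z_p^\star).$$
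Then $v$ is a difference of scaled subgradients of $-u$. Put $J=\langle v,z_x-z_x^\star\rangle$. Monotonicity of the normal cone gives $J\le\langle a,z-z^\star\rangle$. The curvature bounds give
$$\|z_x-z_x^\star\|^2\le\frac\chi LJ,\qquad\|v_{\mathcal S}\|^2\le\frac U\chi J.$$

Let $R_{\mathcal S}^{-T}$ be a left inverse of $R_{\mathcal S}^T$ with norm at most $1/\sigma$, and define $Ba=(0,R_{\mathcal S}^{-T}(a_x)_{\mathcal S})$. Then
$$z-z^\star-Ba=(z_x-z_x^\star,\ -R_{\mathcal S}^{-T}v_{\mathcal S}),$$
and consequently
$$\|z-z^\star-Ba\|^2\le\Big(\frac\chi L+\frac U{\chi\sigma^2}\Big)J=\frac J\mu.$$
Also $\|B\|\le1/\sigma\le1/\mu$. Thus Assumption 2 holds, and Theorem 1 applies.

In case (b), $T$ is $\sqrt{L\varepsilon}$-strongly monotone, so Theorem 1 applies with $B=0$. The limit $x^\varepsilon$ maximizes $u(x)-\|[Rx-c]_+\|^2/(2\varepsilon)$. With $V=\|[Rx^\varepsilon-c]_+\|$ and optimal utility $u^\star$, we get
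$$u^\star+\frac{V^2}{2\varepsilon}\le u(x^\varepsilon)\le u^\star+\|p^\star\|V.$$
Both remaining claims follow. ■

In case (a), $\kappa$ is the usual ratio of upper and lower bounds on the dual Hessian. The sources in $\mathcal S$ must then be free of rate bounds. Case (b) allows rate bounds on every source and any routing matrix, as in [3]. Its convergence time is proportional to $\varepsilon^{-1/2}$, up to the logarithm.

## VI. Limits of Time-Invariant Protocols

### A. Flow Control

Arrange $n\ge3$ links in a ring. Give each link one source that uses only that link, and give each triple of consecutive links $M$ sources that use that triple. All utilities are quadratic with $u_s''=-1$, and the data are chosen so that the optimal prices are positive. The eigenvalues of $RR^T$ lie in $[1,\kappa]$, where $\kappa=9M+1$.

The delays are constant. Rates are observed at once, and prices after one step. The exception is the price of the middle link of a three-link route, which reaches the sources on that route after $\tau\ge2$ steps.

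Let $w$ denote the unit delay. A *linear protocol* relates the deviations from equilibrium by
$$p_l=K_1(w)\,\tilde y_l,\qquad x_s=-K_2(w)\,\tilde q_s,$$
where $K_1$ and $K_2$ are real, rational and causal. We require that $K_1$ have a pole at $w=1$ and that $K_2(1)=1$. These conditions say that, at rest, links are filled to capacity and sources maximize their surplus.

The *order* of the protocol is $d=\deg K_1+\deg K_2$. The protocol may depend on $\kappa$ and on the delays, but not on $n$.

Near equilibrium, the method of Theorem 2(a) with $\sigma=1$ is a linear protocol of order $O(\log\tau\kappa)$. The heavy-ball pricing of [1] is the protocol
$$K_1=\frac{\alpha}{(1-w)(1-\beta w)},\qquad K_2=1,$$
with free parameters $\alpha$ and $\beta$.

*Theorem 3:* There are absolute constants $c_1>0$ and $M_0$ such that the following holds for $M\ge M_0$. Suppose that a linear protocol makes every solution $O(\rho^k)$ on every such ring, where $0<\rho<1$.

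**(a)** Its convergence time is at least $c_1\tau\sqrt\kappa\log\kappa$.

**(b)** For $\tau=2$, its convergence time is at least $c_1d^{-1/2}\kappa^{\frac12+\frac1{32d+48}}$.

**(c)** For heavy-ball pricing with any parameters, its convergence time is at least $c_1\tau\kappa$.

Theorem 2(a) thus has the optimal order in this class when $\kappa$ is large and $2\le\tau\le\kappa$. By (b), coming within polylogarithmic factors of $\sqrt\kappa$ requires order $\Omega(\log\kappa/\log\log\kappa)$.

*Proof:* Put
$$r=1/\rho-1\ge1-\rho,\qquad\psi(w)=\frac1M\Big(1+\frac1{wK_1(w)K_2(w)}\Big).$$
It suffices to bound $1/r$ from below. Note that $\psi(1)=1/M$ and that $\psi$ has a pole at $0$.

Apart from finitely many exceptional $w$, the loop has a solution $p_l(k)=w^{-k}e^{il\varphi}$ whenever $\varphi\in2\pi\mathbb Z/n$ and $\xi=1+2\cos\varphi$ satisfies
$$\xi^2-(1-w^{\tau-1})\,\xi+\psi(w)=0.\tag{11}$$
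As $n$ varies, these $\xi$ are dense in $[-1,3]$. A root $w$ of (11) persists under small changes of $\xi$, and each $w$ is a root for at most two values of $\xi$. Hence
$$\text{(11) has no solution with }\xi\in[-1,1]\text{ and }|w|<1+r.\tag{12}$$

For $|w|<1+r$, let $\xi_\pm(w)$ be the two roots of (11). By (12), we can write $\xi_\pm=(J_\pm+1/J_\pm)/2$ with $|J_\pm|<1$. The symmetric function $J_+^2+J_-^2$ is bounded, and analytic outside a finite set. Its singularities are removable, so
$$h(w)=\operatorname{Re}(2+J_+^2+J_-^2)$$
is harmonic in the disc.

We have $|\operatorname{Im}\xi_\pm|\le(1-|J_\pm|^2)/(2|J_\pm|)$, and $\xi_\pm(1)=\pm i/\sqrt M$. It follows that
$$h\ge\sum_\pm\min\{3/4,|\operatorname{Im}\xi_\pm|\},\qquad h(1)\le4/\sqrt M.\tag{13}$$

*Part (a).* Let $\tau'=\tau-1$ and $0<r'<\min\{r,1\}$. Since $\xi_++\xi_-=1-w^{\tau'}$, (13) gives
$$h\big((1+r')e^{i\theta}\big)\ge\tfrac12|\sin\tau'\theta|\ge\tau'|\theta|/\pi\qquad\text{for }|\theta|\le1/\tau'.$$
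The Poisson kernel of this circle at $w=1$ is at least $r'/(r'^2+\theta^2)$. Therefore
$$\frac4{\sqrt M}\ge h(1)\ge\frac{\tau'r'}{2\pi^2}\log\Big(1+\frac1{(\tau'r')^2}\Big).$$
For large $M$, this fails at $\tau'r'=100/(\sqrt M\log M)$. Hence $\tau'r\le100/(\sqrt M\log M)$.

*Part (b).* Regard $\psi$ and $h$ as functions of $s=1-w$, so that (11) reads $\xi^2-s\xi+\psi(s)=0$. Put
$$\Gamma=\frac1{r\sqrt M},\qquad t_1=\frac1{16\Gamma}.$$
For large $M$, we have $r\le t_1$, and part (a) gives $\Gamma\ge1$. Harnack's inequality gives
$$h(t)\le8\Gamma(r+t)\le1\qquad\text{for }0\le t\le t_1.$$

Along this interval the roots $\xi_\pm$ remain non-real. Indeed, (12) prevents them from meeting at $t/2$, and (13) bounds their imaginary parts by $h/2$. Since $\psi=|\xi_\pm|^2$, we obtain
$$\tfrac14<\psi(t)/t^2\le65\Gamma^2\qquad\text{for }r\le t\le t_1.\tag{14}$$

The function $\psi$ has at most $2d+2$ zeros and poles, and $t_1/r=\sqrt M/16$. Let $\Lambda=(\sqrt M/16)^{1/(8d+12)}$. By the pigeonhole principle, some annulus $t\Lambda^{-2}<|s|<t\Lambda^2$ inside $r\le|s|\le t_1$ contains no zero or pole.

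We claim that $\Lambda\le Cd\,\Gamma^2$ for a large absolute constant $C$. Suppose otherwise. Factoring $\psi$ gives a real $a$ and an integer $j$ such that
$$\psi(s)=as^j\big(1+O(d/\Lambda)\big)\qquad\text{for }t/\Lambda\le|s|\le t\Lambda.$$
Comparing (14) at $t/\Lambda$ and $t\Lambda$ forces $j=2$ and $1/6\le a\le130\Gamma^2$.

Take $\xi=t\sqrt a\le1$. The polynomial
$$as^2-\xi s+\xi^2=a\big(s^2-ts/\sqrt a+t^2\big)$$
has a root $s_0$ with $t\le|s_0|\le3t$ and $\operatorname{Re}s_0\ge2\delta$, where $\delta=t/(48\Gamma)$. On one of the two circles about $s_0$ with radii $\delta$ and $\delta/3$, its modulus is at least $a\delta^2/9$. On that circle $|\psi-as^2|=O(at^2d/\Lambda)$, which is smaller when $C$ is large.

By Rouché's theorem, (11) has a root with $\operatorname{Re}s\ge\delta$ and $|s|\le4t$. Since $t\le t_1/\Lambda^2$, this root satisfies $|s|^2<2\operatorname{Re}s$, that is, $|w|<1$. This contradicts (12).

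Hence $\Gamma\ge\sqrt{\Lambda/(Cd)}$, and (b) follows from $1/r=\Gamma\sqrt M$.

*Part (c).* Multiplying (11) by $w$ gives the polynomial
$$P_\xi(w)=\frac{(1-w)(1-\beta w)}{\alpha M}+\frac wM+w\,\xi(\xi-1+w^{\tau-1}).$$
For $\xi\in\{0,1\}$, its roots $w_i$ satisfy $|w_i|\ge1+r$, and
$$P_\xi'(1)/P_\xi(1)=\sum_i(1-w_i)^{-1}.$$
Each term has real part below $1/2$ and modulus at most $1/r$.

For $\xi=1$ there are at most $\tau$ roots, so the bound on real parts gives
$$(1-\beta)/\alpha-1\ge\tau(M-1)/2.$$
For $\xi=0$ there are at most two roots, so the bound on moduli shows that the same quantity is at most $2/r$. Hence $1/r\ge\tau(M-1)/4$. ■

### B. General Delayed Gradients

Flow control can be accelerated because its Hessian factors through the sources. If the entries of a Hessian are delayed individually, no linear time-invariant law common to all nodes is accelerated.

On the $n\times n$ torus, $n\ge5$, with shift matrices $S_1$ and $S_2$, let
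$$f(z)=\tfrac12z^THz,\qquad H=\mu I+(S_1+S_1^{-1}-S_2-S_2^{-1})^2.$$
The condition number is at most $\kappa=1+16/\mu$. Each node evaluates its partial derivative $\tilde g_i$ from values that are one step old. The exception is the four values at offsets $(\pm2,0)$ and $(0,\pm2)$, which are two steps old.

*Proposition 2:* Let every node use $z_i=-K(w)\tilde g_i$, where $K$ is rational and causal and has a pole at $1$. If all solutions are $O(\rho^k)$ for every $n$, then $\rho\ge1-8/(\kappa-1)$.

*Proof:* Assume $0<\rho<1$, and put $r=1/\rho-1$ and $\psi=\mu+1/(wK)$. The modes with frequency $\varphi$ in both directions have the characteristic equation
$$\psi(w)=4(1-w)\cos2\varphi.$$
As in (12), it follows that $\psi(w)\ne4(1-w)\xi$ for $\xi\in[-1,1]$ and $|w|<1+r$.

Thus $4(1-w)/\psi(w)$ is analytic in $|w-1|<r$ and omits all real values of modulus at least $1$. At $w=1$ it vanishes, with derivative of modulus $4/\mu$. The map $t\mapsto2t/(1+t^2)$ takes the unit disc conformally onto the plane with those values removed. Schwarz's lemma gives $4r/\mu\le2$, so $1-\rho\le r\le\mu/2$. ■

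## VII. Conclusions

Under the curvature and rank conditions of Theorem 2, flow control can be accelerated globally in the presence of arbitrary bounded delays, using only prices and rates. Among the linear time-invariant protocols of Section VI, this costs a logarithmic factor in time and requires memory that grows with the condition number.

Our constants are conservative, and we have not studied practical tuning. The method also needs a known delay bound and timers of nearly equal speed. It remains open whether these requirements can be removed, and whether the lower bounds extend to laws that differ from node to node.
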